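# Exact almost sure laws for monotone, convex and k-convex percentile regression

Claude

*Autonomous unpublished manuscript*

**Summary.** A percentile regression function $\xi$ is estimated by minimizing asymmetric absolute loss under a shape constraint. The constraint is $k$-convexity in $d=1$ variable ($k=1$ is monotonicity, $k=2$ is convexity), or convexity ($k=2$) in $d=2$ or $3$ variables. We assume that $\xi$ is bounded and has this shape, that the observation points are regularly distributed, and that the response distributions are regular at their percentiles. No moments are required. At an interior point where $\xi$ has a nondegenerate Taylor expansion of order $k$, we prove a functional law of the iterated logarithm with rate $(\log\log n/n)^{k/(2k+d)}$. Its cluster set is the part of an $L_2$ ball that respects the constraint. On an interior cube where the $k$th derivative is continuous and nondegenerate, the largest error divided by $(\log n/n)^{k/(2k+d)}$ converges almost surely to a positive constant. The constants are given in closed form for $k\le2$. Both laws also hold for least squares with i.i.d. sub-Gaussian errors.

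*Key words and phrases.* Percentile estimation, convex regression, law of the iterated logarithm, cluster set, uniform error.

## 1. Introduction

Let $D=(0,1)^d$ and $0<p<1$. To each $s\in D$ attach a distribution function $F_s$ with $p$th percentile $\xi(s)$. Independent responses $Y_j\sim F_{t_j}$ are taken at fixed observation points $t_1,t_2,\dots\in D$. We ask exactly how far an estimator that uses only the shape of $\xi$ strays from $\xi$ as observations accumulate.

A function on an interval is *$k$-convex* if its divided differences of order $k$ are nonnegative. In several variables, 2-convex will mean convex. Throughout,

$$\text{either } d=1,\ k\ge1,\qquad\text{or}\quad d\in\{2,3\},\ k=2,\qquad\text{and}\quad \nu=2k+d .$$

Let $\mathcal K$ be the cone of $k$-convex functions on $D$. The estimator $\hat\xi_n$ is any minimizer over $\phi\in\mathcal K$ of

$$\sum_{j\le n}\rho(Y_j-\phi(t_j)),\qquad \rho(z)=z\,(p-1\{z\le0\}).$$

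A minimizer exists because the vectors $(\phi(t_j))_{j\le n}$ form a closed cone. For $k\le2$ this cone is polyhedral. For $k\ge3$ its image under $k$th divided differences is generated by the values of the vector of B-splines, whose directions form a compact subset of the positive orthant. Our results hold simultaneously for all minimizers.

For $k=1$ the smallest minimizer is the max-min estimator of Casady and Cryer (1976). For Lipschitz $\xi$, their argument bounds the error at a point, almost surely, by a multiple of $(\log\log n/n)^{1/4}$. Wright (1984) found the limit distribution, and Mösching and Dümbgen (2020) obtained uniform rates in probability. Exact results are available for related monotone estimators. Durot, Kulikov and Lopuhaä (2012) found the limit distribution of the largest error of Grenander-type estimators. Dümbgen, Wellner and Wolff (2016) proved a law of the iterated logarithm for Grenander's estimator and raised the question of such laws under convexity. Those proofs use explicit descriptions of the estimator that are special to monotonicity.

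For convex least squares in one variable, Mammen (1991) obtained the pointwise rate and Groeneboom, Jongbloed and Wellner (2001) the limit distribution. Dümbgen, Freitag and Jongbloed (2004) bounded the order of the uniform error. For $k\ge3$, the limit theory of Balabdaoui and Wellner (2007) for densities is conditional on a conjecture about splines. In several variables, Seijo and Sen (2011) and Lim and Glynn (2012) proved strong consistency. We know of no published exact almost sure law, pointwise or uniform, for any $k\ge2$ and either loss.

Section 2 proves both laws. For instance, let $d=1$, $k=2$ and $\xi''(t)>0$. Put $\sigma^2=p(1-p)/(f^2g)$, where $f$ is the density of $F_t$ at $\xi(t)$ and $g$ is the density of observation points at $t$. Under conditions (2.1)–(2.4) below, with probability one,

$$\limsup_n\Big(\frac n{\log\log n}\Big)^{2/5}(\hat\xi_n(t)-\xi(t))=\Big(\frac{225\,\sigma^4\xi''(t)}{128}\Big)^{1/5},$$

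$$\liminf_n\Big(\frac n{\log\log n}\Big)^{2/5}(\hat\xi_n(t)-\xi(t))=-\Big(\frac{225\,\sigma^4\xi''(t)}{16}\Big)^{1/5}.$$

Thus the extreme errors from below exceed those from above by the factor $8^{1/5}$.

The proofs use no formula for the estimator and no information about its knots. We show that a small error can be multiplied by a decaying weight and subtracted from the estimator, at negligible cost to the constraint. This adapts the test function used for Caccioppoli's inequality in elliptic regularity theory. Repeating it over successive scales shows that the estimator acts locally as a contraction on finitely many averages of the noise. The remaining blocking arguments are classical, as in Strassen (1964) and Deheuvels and Mason (1992).

Section 3 treats random observation points. Boundary points, degenerate derivatives and dimensions $d\ge4$ are not considered. Our condition on the observation points is two-sided, and so is stronger than that of Casady and Cryer.

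## 2. The main results

Write $\partial$ for differentiation along a unit vector, one-sided when necessary. If $d=1$ the direction is the positive one. If $d\ge2$, inequalities involving $\partial$ are meant for all directions. Put $P_*(x)=x^k/k!$ if $d=1$ and $P_*(x)=|x|^2/2$ otherwise, so that $\partial^kP_*=1$. The norm of $L_2(\mathbb R^d)$ is $\|\cdot\|$, and $c,C$ denote positive constants that may change.

Let $G_n$ be the empirical distribution of $t_1,\dots,t_n$. We assume that some distribution $G$, with a continuous positive density $g$ on $[0,1]^d$, satisfies

$$\sup_B|G_n(B)-G(B)|=O(n^{-d/\nu}),\tag{2.1}$$

where $B$ ranges over boxes with sides parallel to the axes. We also assume

$$\xi\in\mathcal K\text{ is bounded},\quad F_s(\xi(s))=p\ \text{ for all }s,\quad \inf_s|F_s(\xi(s)+y)-p|>0\ \text{ for }y\ne0.\tag{2.2}$$

The local conditions at a point $t\in D$ are

$$\frac{F_s(\xi(s)+y)-p}{y}\to f(t)\in(0,\infty)\quad\text{as }(s,y)\to(t,0),\tag{2.3}$$

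$$\xi(s)=\pi_t(s)+o(|s-t|^k)\quad\text{as }s\to t,\qquad \partial^kP_t>0.\tag{2.4}$$

Here $\pi_t$ is a polynomial of degree $k$ and $P_t$ is its homogeneous part of degree $k$. Set $\tau^2=p(1-p)$ and

$$\sigma^2(t)=\tau^2/(f(t)^2g(t)).$$

Everything below also covers the *least squares case*. There $\rho(z)=z^2/2$, the function $\xi\in\mathcal K$ is bounded, and the errors $X_j=Y_j-\xi(t_j)$ are i.i.d. and sub-Gaussian with mean zero and variance $\tau^2>0$. In that case $f=1$, and the conditions on $F_s$ in (2.2) and (2.3) are dropped.

To treat the two cases together, put

$$\zeta_j=p-1\{X_j\le0\},\qquad q_j(y)=1\{X_j\le y\}-1\{X_j\le0\}$$

for percentiles, and $\zeta_j=X_j$, $q_j(y)=y$ for least squares. The $\zeta_j$ are i.i.d., centered and sub-Gaussian with variance $\tau^2$. Each $q_j$ is nondecreasing and vanishes at $0$.

The subgradient condition for a minimum over a convex set provides numbers $\hat q_j$, depending on $n$, such that

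$$\sum_{j\le n}(\zeta_j-\hat q_j)\phi(t_j)\le0\quad\text{whenever }\hat\xi_n+\phi\in\mathcal K,\tag{2.5}$$

$$q_j(y)\le\hat q_j\le q_j(y')\quad\text{whenever }y<\hat\xi_n(t_j)-\xi(t_j)<y'.\tag{2.6}$$

Almost surely, for all large $n$,

$$\sum_{j\le n}(\zeta_j^2+\hat q_j^2)\le Cn.\tag{2.7}$$

This is trivial for percentiles. For least squares, take $\phi=\xi-\hat\xi_n$ in (2.5) to get $\sum\hat q_j^2\le\sum\zeta_j^2$.

We begin with elementary bounds and with consistency.

**LEMMA 2.1.** *(a) Let $U$ be bounded, open and convex, and let $K\subset U$ be compact. There are finitely many cubes $B_i\subset U$ and a constant $C$ with the following property. If $\phi$ is $k$-convex on $U$ and $M=\max_i\inf_{B_i}|\phi|$, then $|\partial^j\phi|\le CM$ on $K$ for $0\le j<k$. If $d\ge2$, then also $\phi\ge-CM$ on $U$.*

*(b) There is $C_0=C_0(k,d)\ge1$ such that, if $a\ge0$ and $v+aP_*$ is $k$-convex on the ball $B(x,\ell)$, then*

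$$|\partial^jv(x)|\le C_0\,\ell^{-j}\big(\operatorname{avg}_{B(x,\ell)}|v|+a\ell^k\big),\qquad0\le j<k.$$

PROOF. (a) In each cube we select a point at which $|\phi|$ is arbitrarily near its infimum.

If $d=1$, enlarge $K$ to an interval and take $k$ disjoint closed intervals on each side of it. A divided difference of order $k-1$ is nondecreasing in each node. It is therefore bounded by $CM$ when its nodes are in or near $K$, or are selected points. This bounds $\phi^{(k-1)}$ on $K$. Newton's formula with $k-1$ selected nodes bounds $\phi$, and the intermediate derivatives follow by interpolation.

If $d\ge2$, take small cubes around the vertices of a polytope in $U$, so that the hull of any selection contains a fixed convex neighborhood $K'$ of $K$. Then $\phi\le M$ on $K'$. Take one more closed cube in the interior of $K'$, with selected point $x_0$. For a small fixed $c$ we have $x_0+c(x_0-x)\in K'$ for all $x\in U$, so convexity gives $\phi(x)\ge-CM$. A convex function bounded by $CM$ on $K'$ has slopes $O(M)$ on $K$.

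(b) Apply (a) to $v(x+\ell\,\cdot)+a\ell^kP_*$ on the unit ball. ∎

By (a) and the theorems of Helly and Arzelà–Ascoli, a sequence of $k$-convex functions that is bounded in $L_2$ on every ball has a subsequence converging to a $k$-convex function. The convergence is pointwise and locally bounded, and it is locally uniform if $k\ge2$.

**DEFINITION 2.2.** A family of functions on a cube is *regular* if it is uniformly bounded and $\sum_B|B|\operatorname{osc}_B\phi\to0$ uniformly over the family as the dyadic partition $\{B\}$ of the cube is refined.

Sums, products and Lipschitz images of regular families are regular. A uniformly bounded family is regular if it is uniformly Lipschitz, or if $d=1$ and its variations are bounded. It is also regular if all its sublevel sets are convex, since the boundary of a convex set meets $O(\theta^{1-d})$ cells of side $\theta$.

Let the $V_j$ be independent and centered with bounded variances. Approximation by step functions, (2.1) and the strong law show that, almost surely, uniformly over any regular family on $D$,

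$$n^{-1}\sum_{j\le n}V_j\phi(t_j)\to0,\qquad\int\phi\,d(G_n-G)\to0.\tag{2.8}$$

**THEOREM 2.3.** *Under (2.1) and (2.2), with probability one, $\int_K|\hat\xi_n-\xi|\to0$ for every closed cube $K\subset D$.*

PROOF. Take $\beta<1/3$ with $K\subset[\beta,1-\beta]^d$. For large $n$ we construct a function $\phi$ such that, with $v=\phi-\xi$ and $W=1+\int|v|\,dG_n$, the following hold.

1. $\hat\xi_n-\phi\in\mathcal K$, and $\phi=\hat\xi_n$ on $K$.
2. $v/W$ lies in a regular family that depends neither on $n$ nor on the data.
3. At each $s$, either $v(s)$ lies between $0$ and $\hat\xi_n(s)-\xi(s)$, or $s\notin[\beta,1-\beta]^d$ and $|v(s)|\le CW$. Here $C$ does not depend on $\beta$.

We use repeatedly that $\inf_B|\phi|\le C_BW$ for any fixed cube $B$ and large $n$.

If $d\ge2$, let $M$ and $C\ge1$ come from Lemma 2.1(a) for $\hat\xi_n$, and put $\phi=\min(\hat\xi_n,\ CM+\sup|\xi|)$. Properties 1 and 3 are clear. On one of the cubes $|\phi|\ge M$, so $M=O(W)$. Thus $\phi/W$ is uniformly bounded and has convex sublevel sets, which gives property 2.

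If $d=1$, let $\phi=\hat\xi_n$ on $[\beta,1-\beta]$, and continue it on each side by its one-sided Taylor polynomial of degree $k-1$. Both $\phi$ and $\hat\xi_n-\phi$ are $k$-convex. By Lagrange interpolation the two polynomials have coefficients $O(W)$. With Lemma 2.1(a), this gives property 2.

On $(1-\beta,1)$ we have $\hat\xi_n\ge\phi\ge-CW$. The second inequality holds because $\phi$ lies above its Lagrange polynomial at $k$ nodes chosen in fixed separated subintervals of $[1/3,2/3]$. On $(0,\beta)$ the same inequalities hold for $(-1)^k\hat\xi_n$ and $(-1)^k\phi$. This gives property 3.

Now $\hat\xi_n-v\in\mathcal K$. By (2.5) and (2.8),

$$\sum\hat q_jv(t_j)\le\sum\zeta_jv(t_j)=o(nW).$$

Fix $y\in(0,1)$. At points of the first kind in property 3, (2.6) gives

$$\hat q_jv(t_j)\ge q_j(y)(v(t_j)-y)_+-q_j(-y)(-v(t_j)-y)_+ .$$

By (2.7) and the Cauchy–Schwarz inequality, the other points contribute at most $CnW\beta^{1/2}$ in absolute value to either side. Let $c_y=\inf_{j,\pm}|Eq_j(\pm y)|>0$. Another use of (2.8) yields

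$$c_y(W-1-y)\le(C\beta^{1/2}+o(1))W.$$

For small $\beta$ this gives $\limsup\int|v|\,dG_n\le2y$. By (2.8) the same holds with $G$ in place of $G_n$. Since $v=\hat\xi_n-\xi$ on $K$ and $y$ is arbitrary, the theorem follows. ∎

We can now state the two exact laws. Define

$$\mathcal U_t=\{u:\mathbb R^d\to\mathbb R\ :\ \|u\|\le\sigma(t),\ P_t+u\text{ is }k\text{-convex}\},\qquad A_\pm(t)=\sup_{u\in\mathcal U_t}\pm u(0).$$

**THEOREM 2.4.** *Assume (2.1) and (2.2), and let (2.3) and (2.4) hold at $t\in D$. Put*

$$h_n=(2\log\log n/n)^{1/\nu},\qquad u_n(x)=h_n^{-k}(\hat\xi_n-\xi)(t+h_nx).$$

*With probability one, $(u_n)$ is relatively compact for $L_2$ convergence on bounded sets, and its set of limit points is exactly $\mathcal U_t$. If $k\ge2$, the same holds for uniform convergence on bounded sets. Moreover, with probability one,*

$$\limsup_n\ \pm h_n^{-k}(\hat\xi_n(t)-\xi(t))=A_\pm(t).$$

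No smoothness is needed away from the point $t$. By the differentiation theorems of Lebesgue and Alexandrov, every $\xi\in\mathcal K$ has the expansion in (2.4) at almost every point. At such a point (2.4) asks only for nondegeneracy.

**THEOREM 2.5.** *Assume (2.1) and (2.2). Let $S\subset D$ be a closed cube with nonempty interior. Suppose that $\xi$ is $k$ times continuously differentiable near $S$, and that (2.3) and (2.4) hold at each $t\in S$. Put $b_n=(2d\log n/(\nu n))^{1/\nu}$. Then, with probability one,*

$$\lim_n\ b_n^{-k}\sup_{t\in S}\pm(\hat\xi_n(t)-\xi(t))=\max_{t\in S}A_\pm(t).$$

Before proving these theorems we evaluate the constants. Let $\Delta(t)$ be $P_t^{(k)}$ if $d=1$, and the determinant of the Hessian of $P_t$ otherwise. Let $\omega_d$ be the volume of the unit ball.

**THEOREM 2.6.** *Under (2.3) and (2.4), $A_\pm(t)=c_\pm\,\sigma(t)^{2k/\nu}\Delta(t)^{1/\nu}$, where $c_\pm\in(0,\infty)$ depend only on $k$ and $d$. If $k=1$, then $c_\pm=3^{1/3}$. If $k=2$, then*

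$$c_+=\frac12\Big(\frac{(d+2)(d+4)}{2\omega_d}\Big)^{2/(d+4)},\qquad c_-=(d+1)(d+3)^{-d/(d+4)}\,c_+ .$$

PROOF. A linear substitution turns $P_t$ into $P_*$ and the norm constraint into $\|u\|^2\le\sigma^2\Delta^{1/k}$. The map $u\mapsto\lambda^ku(\cdot/\lambda)$ preserves the shape constraint and multiplies $\|u\|^2$ by $\lambda^\nu$. This proves the formula, with $c_\pm$ the values for $P_*$ and $\|u\|\le1$. They are finite by Lemma 2.1(b), and positive because small smooth bumps are admissible.

Let $k=1$. If $u(0)=b>0$, then $u(x)\ge b-x$ on $[0,b]$, so $\|u\|^2\ge b^3/3$. Equality is attained, and the other sign is symmetric.

Let $k=2$ and $u(0)=b^2/2$. A supporting plane of $P_*+u$ at $0$, with slope $\alpha$, gives $u(x)\ge(b^2-|x-\alpha|^2)/2$. Hence the admissible function $(b^2-|x|^2)_+/2$ has the least norm. Its squared norm is $2\omega_db^{d+4}/((d+2)(d+4))$, which gives $c_+$.

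For $c_-$, put $\kappa=(d+1)/(d+3)$ and $r=|x|$, and let

$$u^*=\tfrac12(r-\kappa b)(b-r)_+,\qquad\text{so that}\qquad\|u^*\|^2=\frac{2\omega_db^{d+4}}{(d+2)(d+3)^2(d+4)} .$$

Choose $b$ to make this norm $1$. On $[0,b]$ the function $P_*+u^*$ is affine in $r$, with slope in $(0,b)$, so it is convex on $\mathbb R^d$. The choice of $\kappa$ gives $\int_0^br^du^*dr=0$, and consequently $\int_0^br^{d-1}u^*dr<0$.

Suppose that $P_*+u$ is convex and $u(0)<u^*(0)$. Along each ray, $y=u-u^*$ is convex on $[0,b]$. Subtracting its chord through $r=0$ and $r=\kappa b$ leaves a function whose product with $u^*$ is nonnegative. Therefore

$$\int_0^br^{d-1}u^*y\,dr\ge y(0)\int_0^br^{d-1}u^*dr>0 .$$

Integrating over the rays gives $\int uu^*>1$, so $\|u\|>1$. Hence $c_-=\kappa b^2/2$, which is the stated value. ∎

For $d=1$ and $k\le2$ these extremal functions were found by Dümbgen (2003), in his study of confidence bands in white noise. When $\sigma=\Delta=1$, the coefficients of $(\log n/n)^{k/\nu}$ in Theorem 2.5 are $2^{1/3}$ for $k=1$, and $(9/128)^{1/5}$ and $(3/4)^{2/5}$ for $k=2$. These are the constants in his lower bounds for such bands.

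The next lemma is the basis of the proofs. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$. For $J\ge4$ put

$$m=\nu+1,\qquad\eta(x)=\chi(x/J)(1+|x|^2)^{-m/2},\qquad\lambda(x)=\max(1,|x|).$$

**LEMMA 2.7.** *Given $0<a_1\le a_2$, there are $\delta\in(0,1/2)$ and $C$, independent of $J$, with the following property. Let $\Psi$ be smooth with $a_1\le\partial^k\Psi\le a_2$. Let $\Psi+y$ be $k$-convex on an open convex set $U\supset B(0,4J)$, and suppose that $|y|\le2\delta\lambda^k$ on $B(0,4J)$. Then $\Psi+(1-\eta)y+CJ^{-m}P_*$ is $k$-convex on $U$.*

PROOF. Let $|x|\le J$ and $\ell=\delta^{1/k}\lambda(x)$. On $B(x,\ell)$ we have $|y|\le2^{k+1}\ell^k$, and $y+a_2P_*$ is $k$-convex. Lemma 2.1(b) gives

$$|\partial^{k-i}y(x)|\le C\ell^i\le C\delta^{1/k}\lambda(x)^i,\qquad1\le i\le k.$$

Derivatives of $\chi(x/J)$ vanish unless $J/2\le|x|\le J$. Hence $|\partial^i\eta|\le C\lambda^{-i}(\eta+J^{-m})$. On every line, in the sense of distributions,

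$$\begin{aligned}\partial^k(\Psi+(1-\eta)y)&=(1-\eta)\,\partial^k(\Psi+y)+\eta\,\partial^k\Psi-\sum_{i=1}^k\binom ki\partial^i\eta\;\partial^{k-i}y\\&\ge a_1\eta-C\delta^{1/k}(\eta+J^{-m}).\end{aligned}$$

Choose $\delta$ with $C\delta^{1/k}\le a_1$. The function in the statement then has a nonnegative $k$th derivative on every line. It is continuous if $k\ge2$, and its values lie between its one-sided limits if $k=1$. So it is $k$-convex. ∎

We now fix the notation for the probabilistic lemmas. Let $S$ be the single point of Theorem 2.4 or the cube of Theorem 2.5. By compactness, (2.3) and (2.4) hold uniformly on $S$, and $\sigma(t)$ and $P_t$ are continuous there.

Take $0<a_1\le\partial^kP_t\le a_2$ on $S$, and take $\delta$ from Lemma 2.7. Choose $r_0>0$ so small that the balls $B(t,8r_0)$, $t\in S$, lie in a closed cube in $D$, and so that on these balls

$$|\xi(s)-\pi_t(s)|\le\frac{\delta}{3\cdot2^kC_0}|s-t|^k,\qquad|Eq_j(y)|\le C|y|.\tag{2.9}$$

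The second bound is meant for all $y$ and all $t_j$ in the balls.

For $t\in S$ and $h>0$ put

$$L=nh^\nu/2,\qquad J=r_0/h,\qquad x_j=(t_j-t)/h,\qquad w_{n,h}(x)=h^{-k}(\hat\xi_n-\pi_t)(t+hx).$$

Then $P_t+w_{n,h}$ is $k$-convex. Also, $w_{n,h}$ differs from the rescaled error $h^{-k}(\hat\xi_n-\xi)(t+h\,\cdot)$ by a function that tends to zero uniformly on bounded sets as $h\to0$.

From here through Proposition 2.11, "$o(1)$" and "eventually" refer to $h\to0$ and $L\to\infty$, uniformly in $t\in S$. The symbol $N$ denotes an almost surely finite index that does not depend on $h$ or $t$. Define

$$\mu=\frac{\sum_{j\le n}\delta_{x_j}}{g(t)nh^d},\qquad Z_n(\phi)=\frac{\sum_{j\le n}\zeta_j\phi(x_j)}{f(t)g(t)nh^{k+d}},\qquad\hat Q_n(\phi)=\frac{\sum_{j\le n}\hat q_j\phi(x_j)}{f(t)g(t)nh^{k+d}} .$$

By (2.1), $\mu(B)=|B|+o(1)$ for each fixed box $B$. Eventually, $\mu([-r,r]^d)\le Cr^d$ for all $r\ge1$.

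Let $\mathcal V$ consist of the functions $v$ on $B(0,4J)$ for which $|v|\le\lambda^k$ and $v+a_2P_*$ is $k$-convex. Let $\Phi=\{\eta v:v\in\mathcal V\}$. By Lemma 2.1, the restrictions of $\mathcal V$ and $\Phi$ to a fixed cube lie, for all large $J$, in one regular family. Finally, let $\Gamma_0=\{|x|\le1\}$ and $\Gamma_i=\{2^{i-1}<|x|\le2^i\}$ for $i\ge1$. Only shells with $2^i\le2J$ meet the support of $\eta$.

**LEMMA 2.8.** *There is $N$ such that, if $n\ge N$ and $w_{n,h}\in\mathcal V$, then*

$$\sup_{\phi\in\Phi}\Big|\hat Q_n(\phi)-\int w_{n,h}\,\phi\Big|\le o(1),$$

*where the bound is nonrandom.*

PROOF. Define $Q(B,y)$ like $\hat Q_n(1_B)$, with $q_j(h^ky)$ in place of $\hat q_j$.

For percentiles the $|q_j(y)|$ are independent indicators, and boxes cut out at most $(n+1)^{2d}$ subsets of the first $n$ points. Apply Bernstein's inequality and the Borel–Cantelli lemma. For $n\ge N$, all boxes and all $y\in n^{-1}\mathbb Z\cap[-1,1]$, the sum of the $q_j(y)$ over the box differs from its mean $e$ by at most $C(\sqrt{|e|\log n}+\log n)$. For least squares the difference is zero.

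Eventually $nh^{k+d}\ge n^{k/\nu}$ and $h^k\ge n^{-k/\nu}$, and we may assume $4(2r_0)^k\le1$. Monotonicity in $y$, (2.3) and (2.9) therefore give

$$Q(B,y)=y|B|+o(1),\qquad|Q([-2^i,2^i]^d,\pm3\cdot2^{ik})|\le C2^{i(k+d)}.\tag{2.10}$$

The first relation holds for each fixed box, uniformly for bounded $y$. The second holds whenever $1\le2^i\le2J$.

Write $w=w_{n,h}$. On $\Gamma_i$ the rescaled error is less than $3\cdot2^{ik}$ in absolute value, and $|\phi|\le C2^{i(k-m)}$. By (2.6) and (2.10), this shell contributes at most $C2^{i(\nu-m)}=C2^{-i}$ to the absolute sum defining $\hat Q_n(\phi)$. The same bound holds for $\int|w\phi|$. It thus suffices to work on a fixed cube.

Divide that cube into cells $B$ of side $\theta$. Eventually, (2.6) places each $\hat q_j$ with $x_j\in B$ between $q_j(h^k(\inf_Bw-\theta))$ and $q_j(h^k(\sup_Bw+\theta))$. By (2.10), the difference to be bounded is at most

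$$C\sum_B|B|(\operatorname{osc}_Bw+\operatorname{osc}_B\phi+\theta)+o(1).$$

By regularity, the sum tends to zero uniformly as $\theta\to0$. ∎

A *step space* $\mathcal E$ is the span of the indicators of finitely many disjoint cubes $B$. Let $\Pi$ be the orthogonal projection of $L_2(\mathbb R^d)$ onto it, and put

$$z_n=\sum_B|B|^{-1}Z_n(1_B)1_B,\qquad\text{so that}\qquad\int z_n\phi=Z_n(\Pi\phi).$$

Let $\mathcal E_r$ be the step space of the dyadic cubes of side $2^{-r}$ in $[-2^r,2^r)^d$.

**LEMMA 2.9.** *Let $\varepsilon>0$. If $r$ is large enough and $\mathcal E=\mathcal E_r$, then eventually*

$$\mathbb P\Big\{\max_{n/2\le l\le n}\ \sup_{\phi\in\Phi}\Big|Z_l(\phi)-\int z_l\phi\Big|>\varepsilon\Big\}\le e^{-L}.$$

PROOF. We use two entropy bounds, at radius $\alpha$.

- Functions of one variable with uniformly bounded values and variation have entropy $O(\alpha^{-1})$ in $L_2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5).
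- Uniformly bounded, uniformly Lipschitz convex functions on a ball have entropy $O(\alpha^{-d/2})$ in the supremum norm (Bronshtein, 1976).

By Lemma 2.1(a), one of these applies on the unit ball to the functions $2^{-ik}v(2^i\cdot)+a_2P_*$, $v\in\mathcal V$. Since $d\le3$, their entropy is at most $C\alpha^{-3/2}$.

Let $\mu'$ be the sum of $\mu$ and Lebesgue measure. Cover the restriction of $\Phi$ to $\Gamma_i$ at radius $\alpha2^{-i-1}$ in $L_2(\mu')$. As $m-k-d/2>2$, this requires entropy at most $C(2^i\alpha)^{-3/2}$. Summing over $i$, the class $\Phi$ has entropy at most $C\alpha^{-3/2}$ in $L_2(\mu')$.

Eventually $\mu(B)\le2|B|$ for every cell of $\mathcal E_r$. Then $I-\Pi$ has norm at most $3$ from $L_2(\mu')$ to $L_2(\mu)$. So $(I-\Pi)\Phi$ satisfies the same entropy bound in $L_2(\mu)$, with a constant independent of $r$. Its radius in that space is eventually at most $\theta_r$, where $\theta_r\to0$. This follows from regularity on fixed cubes and the bound $|\phi|\le\lambda^{k-m}$ outside them.

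The sub-Gaussian norm of $Z_n(\phi)$ is at most $CL^{-1/2}\|\phi\|_{L_2(\mu)}$. Dudley's entropy inequality (van der Vaart and Wellner, 1996, Corollary 2.2.5) bounds the sub-Gaussian norm of $\sup_\Phi|Z_n(\phi-\Pi\phi)|$ by $CL^{-1/2}\theta_r^{1/4}$. The sequence $\sup_\Phi|lZ_l(\phi-\Pi\phi)|$ is a submartingale in $l$. Doob's inequality therefore bounds the probability in the statement by $2\exp(-c\varepsilon^2\theta_r^{-1/2}L)$. ∎

**LEMMA 2.10.** *Fix a step space $\mathcal E$, an element $y\in\mathcal E$, and $\gamma,\varepsilon>0$. Write $\sigma=\sigma(t)$. Eventually:*

*(a) $\mathbb P\{\max_{l\le n}(l/n)\|z_l\|>\gamma\sigma\}\le\exp(-(\gamma^2-\varepsilon)L)$.*

*(b) $\mathbb P\{\|z_n-y\|<\varepsilon\}\ge\exp(-(\|y\|^2/\sigma^2+\varepsilon)L)$.*

*(c) If $n'=o(n)$ and $z'=(n'/n)z_{n'}$, then $\mathbb P\{\|z'\|>\varepsilon\}\le e^{-2L}$, and (b) holds with $z_n-z'$ in place of $z_n$.*

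PROOF. For $\phi\in\mathcal E$, the coefficient of $\zeta_j$ in $2LZ_n(\phi)/\sigma$ is $h^k\phi(x_j)/(\sigma fg)$. It tends to zero uniformly in $j$. Hence

$$L^{-1}\log E\exp(2LZ_n(\phi)/\sigma)\to\|\phi\|^2 .$$

Doob's inequality and a finite net of the unit sphere of $\mathcal E$ give (a). By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $z_n/\sigma$ satisfies a large deviation principle in $\mathcal E$ with speed $L$ and rate $\|\cdot\|^2$. This holds along every sequence of parameters with $h\to0$ and $L\to\infty$, and (b) follows.

By (2.1), the number of $j\le n'$ with $x_j$ in a fixed cube is $O(n'h^d+n^{1-d/\nu})=o(nh^d)$. The limit displayed above is thus $0$ for $z'$ and is unchanged for $z_n-z'$. This proves (c). ∎

The three preceding lemmas and Lemma 2.7 combine into the local contraction property.

**PROPOSITION 2.11.** *Let $v$ be smooth with compact support, and let $\partial^k(P_t+v)$ have a positive lower bound on $\mathbb R^d$, uniformly in $t\in S$. Let $0<\varepsilon<1$ and $\Lambda,M>0$. There are an index $N$ and a step space with $\|v-\Pi v\|\le\varepsilon$ for which the following holds eventually. For each $t\in S$, outside an event of probability at most $e^{-\Lambda L}$,*

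$$\int_{|x|\le M}(w_{l,h}-v)^2\le(1+\varepsilon)\|z_l-v\|^2+\varepsilon\qquad\text{whenever }\max(N,n/2)\le l\le n.\tag{2.11}$$

PROOF. Choose $a_1,a_2$ to bound both $\partial^kP_t$ and $\partial^k(P_t+v)$. Then choose $\delta$ and $r_0$ as above. Call a scale $h$ *good* for the sample size $l$ if

$$|\hat\xi_l(s)-\pi_t(s)|\le\delta\max(h,|s-t|)^k\qquad\text{for }|s-t|<4r_0 .$$

*Step 1: an inequality at a good scale.* Let $h$ be good and write $w=w_{l,h}$. Let $\tilde v$ be smooth with compact support, with $|\tilde v|\le\delta$ and $a_1\le\partial^k(P_t+\tilde v)\le a_2$. Both $w$ and $\tilde v$ belong to $\mathcal V$.

Apply Lemma 2.7 with $\Psi=P_t+\tilde v$ and $y=w-\tilde v$. It shows that

$$\phi(s)=-h^k\,[\eta(w-\tilde v)]\big((s-t)/h\big)+CJ^{-m}P_*(s-t)$$

is allowed in (2.5). Using (2.7) and $m=\nu+1$, we obtain

$$\hat Q_l(\eta(w-\tilde v))\le Z_l(\eta(w-\tilde v))+Ch .$$

Fix $\varepsilon'>0$ and a sufficiently fine $\mathcal E_r$. Lemmas 2.8 and 2.9 turn the last inequality into $\int\eta(w-z_l)(w-\tilde v)\le\varepsilon'/2$. Since $2(w-z)(w-\tilde v)\ge(w-\tilde v)^2-(z-\tilde v)^2$, it follows that

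$$\int\eta(w-\tilde v)^2\le\|z_l-\tilde v\|^2+\varepsilon'.\tag{2.12}$$

Eventually this holds, outside an event of probability $e^{-L}$, for all $l\in[\max(N,n/2),n]$ for which $h$ is good.

*Step 2: descent through the scales.* By Lemma 2.1(b) with a small radius, there is $\varepsilon_0>0$ such that $w\in\mathcal V$ and $\int\eta w^2\le2\varepsilon_0$ imply $|w|\le2^{-k}\delta$ on the unit ball. If $h$ is good and $w_{l,h}$ obeys this last bound, then $h/2$ is good.

Use (2.12) with $\tilde v=0$ and $\varepsilon'=\varepsilon_0$, and use Lemma 2.10(a) to ensure $\|z_l\|^2\le\varepsilon_0$. We obtain constants $c$, $L_1$ and $h_1\le r_0/4$ such that, for $h\le h_1$ and $L\ge L_1$,

$$h\text{ good}\ \Longrightarrow\ h/2\text{ good},\qquad\text{for all }l\in[\max(N,n/2),n],\tag{2.13}$$

outside an event of probability $2e^{-cL}$.

To start the descent, let $|s-t|<4r_0$ and $\ell_0=\max(h_1/2,|s-t|)$. Fix $\theta\le1$ with $C_0a_2\theta^k\le\delta/3$. Apply Lemma 2.1(b) to $\hat\xi_l-\pi_t$ on $B(s,\theta\ell_0)$. With (2.9) it gives

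$$|\hat\xi_l(s)-\pi_t(s)|\le C_0\operatorname{avg}_{B(s,\theta\ell_0)}|\hat\xi_l-\xi|+\tfrac23\delta\ell_0^k .$$

By Theorem 2.3 the average tends to zero uniformly in $s$ and $t$. After enlarging $N$, every scale in $[h_1/2,h_1]$ is therefore good for $l\ge N$.

*Step 3: conclusion.* Take a large constant $R$. Apply (2.13) at the scales $2^iRh\le h_1$, $i\ge1$, starting from the largest. This shows that $Rh$ is good. At the scale $Rh$ apply (2.12) with

$$\tilde v=R^{-k}v(R\,\cdot),\qquad\varepsilon'=\varepsilon R^{-\nu}/2 .$$

This is permitted once $R^{-k}\sup|v|\le\delta$, since $\partial^k\tilde v$ and $\partial^kv$ have the same range. The total exceptional probability is at most

$$e^{-R^\nu L}+\sum_{i\ge1}2\exp(-c\,2^{i\nu}R^\nu L),$$

which is at most $e^{-\Lambda L}$ for large $R$ and all $L\ge1$.

Let $\mathcal E$ be the dilation by $R$ of the space $\mathcal E_r$ used in this last application. Take $r$ so large that $\|v-\Pi v\|\le\varepsilon$. On passing from the scale $Rh$ to the scale $h$, the functions $w$, $z_l$ and $\tilde v$ are all transformed by $\phi\mapsto R^k\phi(\cdot/R)$. Thus, for small $h$, (2.12) gives

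$$(1+M^2/R^2)^{-m/2}\int_{|x|\le M}(w_{l,h}-v)^2\le\|z_l-v\|^2+\varepsilon/2 .$$

For large $R$ this implies (2.11). ∎

Two further facts are needed for the lower bounds. Let $\mathcal U_t^\circ$ consist of the smooth, compactly supported $v$ with $\|v\|<\sigma(t)$ and $\inf\partial^k(P_t+v)>0$. Then

$$\mathcal U_t^\circ\text{ is dense in }\mathcal U_t\text{ in }L_2,\qquad\sup_{v\in\mathcal U_t^\circ}\pm v(0)=A_\pm(t).\tag{2.14}$$

To see this, convolve $u\in\mathcal U_t$ with a smooth probability density of small support and multiply by $1-\varepsilon$. The result $u_1$ has bounded derivatives, and $\partial^ku_1\ge-(1-\varepsilon)\partial^kP_t$. Hence $\chi(\cdot/M)u_1\in\mathcal U_t^\circ$ for large $M$. These functions approximate $u$ in $L_2$, and also at $0$ if $k\ge2$. If $k=1$, one-sided densities give approximations of $u(0+)$ and $u(0-)$, which enclose $u(0)$.

Second, for fixed smooth $v$ and $k$-convex $P_t+w$, Lemma 2.1(b) gives

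$$|w(0)-v(0)|\to0\quad\text{uniformly as}\quad\int_{|x|\le1}(w-v)^2\to0 .\tag{2.15}$$

PROOF OF THEOREM 2.4. We may replace $u_n$ by $w_n=w_{n,h_n}$.

*Upper bound.* Let $1<\gamma<2$, $n_i=\lceil\gamma^i\rceil$ and $h=h_{n_i}$. Then $L=\log\log n_i\sim\log i$. Apply Proposition 2.11 with $v=0$ and $\Lambda=2$, and Lemma 2.10(a) with exponent $-\gamma L$. The exceptional probabilities are summable. So almost surely, for large $i$ and $n_{i-1}<n\le n_i$,

$$\int_{|x|\le2M}w_{n,h}^2\le(1+\varepsilon)\gamma^6\sigma^2+\varepsilon .$$

Since $h\le h_n\le2h$, the left side is at least $\int_{|x|\le M}w_n^2$. Let $\gamma\downarrow1$ and $\varepsilon\downarrow0$ along sequences. Almost surely,

$$\limsup_n\int_{|x|\le M}w_n^2\le\sigma^2\qquad\text{for every }M.$$

By the compactness statement following Lemma 2.1, every subsequence of $(w_n)$ has a further subsequence that converges to a member of $\mathcal U_t$, both pointwise and in the stated topology. In particular, $\limsup\pm w_n(0)\le A_\pm(t)$.

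*Lower bound.* Fix $v\in\mathcal U_t^\circ$ and $M\ge1$. Take $\varepsilon>0$ with $\|v\|^2/\sigma^2+\varepsilon<1$, and the step space of Proposition 2.11 for $\Lambda=2$. Let $n=n_i=i^i$, $n'=n_{i-1}$ and $h=h_{n_i}$. Again $L\sim\log i$.

The variables $z_n-z'$ for different $i$ are independent, and $\|\Pi v\|\le\|v\|$. Lemma 2.10(c) and the two Borel–Cantelli lemmas show that, almost surely, $\|z_{n_i}-v\|\le3\varepsilon$ infinitely often. Also, (2.11) holds for all large $i$. Therefore

$$\liminf_n\int_{|x|\le M}(w_n-v)^2\le18\varepsilon^2+\varepsilon\quad\text{almost surely}.$$

As $\varepsilon$ and $M$ are arbitrary, $v$ is almost surely a limit point. The set of limit points is closed. Applying this to a countable dense subset of $\mathcal U_t^\circ$ shows, by (2.14), that the set is all of $\mathcal U_t$. Finally, (2.14) and (2.15) give $\limsup\pm w_n(0)\ge A_\pm(t)$. ∎

PROOF OF THEOREM 2.5. For $h=b_n$ we have $L=(d/\nu)\log n$ and $b_n^{-d}=e^{(1+o(1))L}$.

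*Upper bound.* Take $n_i=\lceil\gamma^i\rceil$, $h=b_{n_i}$, and a set of $O(h^{-d})$ points of $S$ that comes within distance $h$ of every point of $S$. At each of these points apply Proposition 2.11 and Lemma 2.10(a) as in the preceding proof, now on the ball of radius $2M+1$. The total exceptional probability is at most

$$Ch^{-d}(e^{-2L}+e^{-\gamma L}),$$

which is summable in $i$.

For $n_{i-1}<n\le n_i$, every ball $B(t,Mb_n)$ with $t\in S$ lies in a ball of radius $(2M+1)h$ about one of the chosen points. Use the continuity of $\sigma$, and let $\gamma\downarrow1$ and $\varepsilon\downarrow0$. Almost surely, for every $M$,

$$\limsup_n\ \sup_{t\in S}\Big(b_n^{-2k}\int_{|x|\le M}(\hat\xi_n-\xi)^2(t+b_nx)\,dx-\sigma^2(t)\Big)\le0 .$$

Now let $s_n\in S$ be arbitrary. Every subsequence has a further subsequence along which $s_n$ tends to some $t\in S$ and $b_n^{-k}(\hat\xi_n-\xi)(s_n+b_n\cdot)$ tends pointwise to a member of $\mathcal U_t$. Evaluation at $0$ shows that the upper limit in the theorem is at most $\max_SA_\pm$.

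*Lower bound.* Let $t_0$ maximize $A_\pm$, which is continuous by Theorem 2.6, and let $v\in\mathcal U_{t_0}^\circ$. There are $\beta>0$ and a closed subcube $S'$ of $S$ containing $t_0$ such that, for $t\in S'$, we have $\|v\|^2\le(1-2\beta)\sigma^2(t)$ and $\partial^k(P_t+v)\ge\beta$. Apply Proposition 2.11 to $S'$, with $M=1$, $\varepsilon<\beta$ and $\Lambda=1+2\nu/d$.

For each large $n$ choose between $cb_n^{-d}$ and $Cb_n^{-d}$ points of $S'$, so far apart that their variables $z_n$ involve disjoint sets of observations. These variables are independent. By Lemma 2.10(b), the probability that none of them is within $2\varepsilon$ of $v$ is at most

$$\exp\big(-cb_n^{-d}e^{-(1-\beta)L}\big),$$

which is summable in $n$. The exceptional events of the proposition have total probability $O(n^{-2})$.

Hence, almost surely, for every large $n$ one of the chosen points satisfies $\int_{|x|\le1}(w_{n,b_n}-v)^2\le8\varepsilon^2+\varepsilon$. Letting $\varepsilon\downarrow0$ and using (2.15), the lower limit in the theorem is at least $\pm v(0)$. Now (2.14) completes the proof. ∎

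The following example shows that the hypotheses allow arbitrarily heavy tails.

**EXAMPLE 2.12.** Let $F$ be any distribution function with $F(0)=p$ and $0<F'(0)<\infty$. Let $\alpha$ be continuous and positive on $[0,1]^d$, and let $\xi\in\mathcal K$ be bounded. Then $F_s(y)=F((y-\xi(s))/\alpha(s))$ satisfies (2.2), and it satisfies (2.3) at every point with $f(t)=F'(0)/\alpha(t)$. Condition (2.1) holds with $g=1$ for the sequence of Halton (1960), whose discrepancy is $O((\log n)^d/n)$.

## 3. An independent observations regression model

As in Section 3 of Casady and Cryer (1976), the observation points may be random variables $T_1,T_2,\dots$ with values in $D$. Given the whole sequence, the $Y_j$ are independent with distribution functions $F_{T_j}$. In the least squares case the errors are independent of the $T_j$.

**COROLLARY 3.1.** *Let $g$ be a continuous positive probability density on $[0,1]^d$. Suppose that either*

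*(i) the empirical distributions of the $T_j$ satisfy (2.1) with probability one, or*

*(ii) the $T_j$ are independent with density $g$.*

*Then Theorems 2.3, 2.4 and 2.5 hold under their remaining hypotheses, with the same cluster sets and constants.*

PROOF. Under (i), apply the theorems conditionally on $(T_j)$. The cluster sets and constants depend on the observation points only through $g$.

Under (ii), the law of the iterated logarithm of Kiefer (1961) gives $\sup_B|G_n(B)-G(B)|=O((\log\log n/n)^{1/2})$ almost surely. In all our cases $d<2k$, so $d/\nu<1/2$ and (i) holds. ∎
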